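\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ls}{\mathscr{L}}
\newcommand{\Es}{\mathscr{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{path}}}
\allowdisplaybreaks

\begin{document}
\title{A Note on the Speed of Stalling of Multilayer Neural Networks in the Mean Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pham and Nguyen proved that a multilayer mean field network with a bidirectionally diverse initialization reaches a global optimum, provided that its weights converge and that the velocity of its last layer vanishes uniformly over the neurons. We ask what remains true without these hypotheses, and find a critical exponent.

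We first prove a lower bound: at any depth, the loss cannot approach a suboptimal value at the rate $O(t^{-3}\log^{-6}t)$. No Morse--Sard or non-degeneracy condition is needed. We then show that the exponent $3$ is optimal at every depth $L\geq3$. For a linear target on six data points, we construct a bidirectionally diverse $\tanh$ network, with all layers trained, whose loss is $\frac12+o(t^{-3})$ although the minimum is $0$.
\end{abstract}

\section{Introduction}

Global convergence theorems for noiseless training in the mean field (MF) regime usually combine two hypotheses. One says that the initialization is diverse, and the other describes the dynamics at large times. For two-layer networks this scheme is due to Chizat and Bach \cite{CB18}. It was developed further in \cite{Woj20,PPP26}, under conditions of Morse--Sard or non-degeneracy type on the limit.

Pham and Nguyen \cite{PN20} treated networks of any depth by introducing bidirectional diversity: in each hidden layer, the incoming and outgoing weights of a neuron jointly have full support in a function space. They showed that this property persists at all finite times. Their theorem then assumes that the weights converge and that
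\begin{equation}\label{eq:esssup}
\operatorname*{ess\,sup}|\partial_t w_L(t,\cdot)|\to0,
\end{equation}
where $w_L$ is the last layer. In \cite[Sections 7 and 8]{NP23} they showed that \eqref{eq:esssup} is essentially necessary for global convergence, and gave an alternative based on Morse--Sard conditions. These results leave open how much diversity achieves by its own force.

We give a quantitative answer in terms of the learning curve. Let $\Es(t)$ be the loss at time $t$ minus its own limit as $t\to\infty$, whatever that limit is. Consider the statement
\[
\text{``}\Es(t)=O(t^{-\gamma})\text{ implies convergence to the global minimum.''}
\]
Under the remaining assumptions of \cite{PN20}, and for every $L\geq3$, we prove that this statement is true if and only if $\gamma>3$. Thus a diverse network can stall above the minimum, but it has to do so slowly. In particular, a loss that converges exponentially has found the global minimum.

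The lower bound builds on the escape argument of \cite{CB18}, formalized through escape regions in \cite{PPP26}, and on the auxiliary flows of \cite{PN20}. An energy estimate takes the place of the regular level sets used in \cite{CB18,PPP26}. It also shows that, when convergence is fast, universal approximation survives at \emph{infinite} time. Hypotheses on the decay of the loss appear in \cite{CRBV20,GB26}, where they concern the excess over the global minimum and serve to control finite-width fluctuations.

The matching example requires more work, since it must accommodate a dense set of neurons, almost all of which would ordinarily drive the network away from the saddle. We make the gradient flow generate a control that steers these neurons, one at a time, to harmless positions. The classical ingredients are the Lyapunov--Perron method, the Chow--Rashevskii theorem, and the flat directions created by duplicating a neuron \cite{FA00}.

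\paragraph*{Organization.}
Section \ref{sec:setup} recalls the MF dynamics. Section \ref{sec:main} states the lower bound (Theorem \ref{thm:lower}) and the example (Theorem \ref{thm:example}), and then proves them. Section \ref{sec:width} comments on networks of large width.

\paragraph*{Notations.}
The letter $K$ stands for a finite constant whose value can vary. Inner products and norms in Hilbert spaces are written $\ip{\cdot}{\cdot}$ and $|\cdot|$. For weights, and for tuples of weights, $\|\cdot\|$ is the $L^2$ norm. The sub-Gaussian norm is $\|w\|_\psi=\sup_{k\geq1}k^{-1/2}\E[|w|^k]^{1/k}$. A dot denotes a time derivative.

\section{The mean field limit and its test neurons}\label{sec:setup}

\subsection{Mean field limit}

Fix $L\geq2$, probability spaces $(\Omega_i,P_i)_{i\leq L}$ with $\Omega_L=\{1\}$, and independent $C_i\sim P_i$. A network is a tuple $W=\{w_i\}_{i\leq L}$ of square integrable functions $w_1:\Omega_1\to\R^d$ and $w_i:\Omega_{i-1}\times\Omega_i\to\R$. Put $E_0=\R^d$ and $E_i=L^2(P_i)$.

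A neuron $c\in\Omega_i$ has incoming weight $f_i(c)=w_i(\cdot,c)\in E_{i-1}$, with $f_1(c)=w_1(c)$. If $i<L$, it has outgoing weight $g_i(c)=w_{i+1}(c,\cdot)$ and \emph{state}
\[
\theta_i(c)=(f_i(c),g_i(c))\in\X_i:=E_{i-1}\times E_{i+1}.
\]
Given data $(X,Y)$, activations $\varphi_i$ and a loss $\mathcal L\geq0$, the forward and backward signals are $\Phi_0(x)=x$ and
\begin{align*}
H_i(x,c)&=\ip{f_i(c)}{\Phi_{i-1}(x)},\qquad \Phi_i(x)=\varphi_i(H_i(x,\cdot))\in E_i,\qquad \hat y=\Phi_L,\\
\Delta_L(x)&=\E[\partial_2\mathcal L(Y,\hat y(x))\mid X=x]\,\varphi_L'(H_L(x)),\\
\Delta_i(x,c)&=\varphi_i'(H_i(x,c))\ip{g_i(c)}{\Delta_{i+1}(x)},\qquad i<L.
\end{align*}
The risk is $\Ls(W)=\E[\mathcal L(Y,\hat y(X))]$. With learning rate schedules $\xi_i$, the MF ODEs read
\begin{equation}\label{eq:MF}
\partial_tw_i=-\xi_i(t)\nabla_i\Ls(W),\qquad \nabla_i\Ls=\E[\Phi_{i-1}(X)\otimes\Delta_i(X)].
\end{equation}
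We adopt the hypotheses of \cite[Theorem 2]{PN20}, with the convergence hypothesis deleted.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item Regularity: The activations $\varphi_1,\dots,\varphi_{L-1}$ are bounded, every $\varphi_i'$ is bounded and Lipschitz, and $\varphi_L'$ has no zero. The function $\partial_2\mathcal L$ is bounded and uniformly Lipschitz in its second argument. The input $X$ is bounded. The schedules are non-negative, bounded and Lipschitz, with $\xi_L=1$. Finally $\|w_i(0)\|_\psi$ and $\Ls(W(0))$ are finite.
\item Diversity: For each $i<L$, the law of $\theta_i(0,C_i)$ has full support in $\X_i$.
\item Universal approximation: The functions $\varphi_1(\ip{u}{\cdot})$, $u\in\R^d$, span a dense subspace of $L^2(\mathcal P_X)$, where $\mathcal P_X$ is the law of $X$. For each $1<i<L$, so do the functions $\varphi_i\circ h$, $h\in L^2(\mathcal P_X)$.
\end{enumerate}
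\end{assumption}

We quote two facts. Under Assumption \ref{as}, the system \eqref{eq:MF} has a unique solution on $[0,\infty)$ (\cite[Theorem 1]{PN20}, \cite{NP23}). Moreover $\theta_i(t,C_i)$ has full support in $\X_i$ for every finite $t$. This is Step 1 of the proof of \cite[Theorem 2]{PN20}, which does not use convergence.

On $L^2$-bounded sets of networks, the Cauchy--Schwarz inequality shows that $H_i(x)$, $\Phi_i(x)$ and $\Delta_L(x)$ are Lipschitz in $W$ and that all $\Delta_i(x)\in E_i$ are bounded, uniformly in $x$. By dominated convergence, $\Delta_i(x)$ and $\nabla_i\Ls$ are continuous in $W$. The risk decreases at the rate $\sum_i\xi_i\|\nabla_i\Ls\|^2$, and therefore
\begin{equation}\label{eq:energy}
\Es(t):=\Ls(W(t))-\lim_{s\to\infty}\Ls(W(s))\geq K^{-1}\int_t^\infty\|\dot W\|^2 .
\end{equation}
If all $\xi_i=1$, this is an equality with $K=1$.

\subsection{Test neurons}

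For $i<L$ and $\theta=(f,g)\in\X_i$, define the potential
\[
V_i(\theta;W)=\E\big[\ip{g}{\Delta_{i+1}(X)}\,\varphi_i(\ip{f}{\Phi_{i-1}(X)})\big].
\]
Given a trajectory $W(t)$, a \emph{test neuron} is any solution of
\begin{equation}\label{eq:test}
\dot f=-\xi_i\nabla_fV_i(\theta;W(t)),\qquad \dot g=-\xi_{i+1}\nabla_gV_i(\theta;W(t)).
\end{equation}
It feels the network without acting on it. The actual states $\theta_i(t,c)$ solve \eqref{eq:test}. If $\|W(t)\|$ is bounded, then $|\dot g|\leq K$ and $|\dot f|\leq K|g|$, so
\begin{equation}\label{eq:apriori}
|\theta(t)|\leq K(1+t)^2(1+|\theta(0)|).
\end{equation}

\section{The speed of stalling}\label{sec:main}

\subsection{Main results: the critical exponent}

\begin{thm}[Lower bound]\label{thm:lower}
Let $L\geq2$ and let Assumption \ref{as} hold. If $\Es(t)=O(t^{-3}\log^{-6}t)$, then $W(t)$ converges in $L^2$ to a network $\bar W$ with
\begin{equation}\label{eq:opt}
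\E[\partial_2\mathcal L(Y,\hat y(X;\bar W))\mid X]=0\quad\text{almost surely.}
\end{equation}
Consequently, suppose that one of the following holds.
\begin{itemize}
\item Case 1: $\mathcal L$ is convex in its second argument.
\item Case 2: $Y$ is a function of $X$, and $\mathcal L$ vanishes wherever $\partial_2\mathcal L$ does.
\end{itemize}
Then either $\Ls(W(t))$ tends to the infimum of the risk over all measurable predictors, or
\[
\limsup_{t\to\infty}\;t^3(\log t)^6\,\Es(t)=\infty .
\]
\end{thm}

For the example, take $d=2$ and
\begin{equation}\label{eq:data}
X=(S,Y)\ \text{ uniform on }\ \{1,2,4\}\times\{-1,1\},
\end{equation}
so that the label is the second coordinate of the input. Let $\varphi_i=\varphi:=\tanh$ for $i<L$, let $\varphi_L$ be the identity, and let all $\xi_i=1$. Let $\mathcal L(y,\hat y)=\ell(\hat y-y)$, where $\ell$ is smooth and convex, $\ell'$ and $\ell''$ are bounded, and $\ell(r)=r^2/2$ for $|r|\leq2$.

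\begin{thm}[Matching example]\label{thm:example}
In this setting, for every $L\geq3$, there is an initialization satisfying Assumption \ref{as} for which
\[
\Ls(W(t))=\tfrac12+o(t^{-3}),\qquad\text{whereas}\qquad\min\Ls=0 .
\]
Every $w_i(t)$ converges, almost everywhere and in $\|\cdot\|_\psi$, and $\partial_tw_L\to0$ in $L^p$ for every $p<\infty$.
\end{thm}

The trajectory we construct has $|\hat y|\leq1$, so it is also a trajectory for the square loss. By H\"older's inequality it satisfies both moment conditions in the convergence hypothesis of \cite{PN20}. Hence the essential supremum in \eqref{eq:esssup} cannot be weakened to any $L^p$ norm, even if one assumes in addition that $\Es(t)=o(t^{-3})$. We do not determine the exact logarithmic factor at the threshold. We also note that our initialization is specially designed, and we make no claim about Gaussian ones.

Let us explain informally where the exponent comes from. Near a critical point, a mode with amplitude $A$ and decay rate $\lambda$ carries a loss of order $\lambda A^2$. Over its lifetime it gives a test neuron a total push of order $A/\lambda$. A push of order one therefore corresponds to a loss of order $\lambda^3$ at time $1/\lambda$. If the loss decays somewhat faster than $t^{-3}$, the pushes are summable. The neurons that can improve the fit, which exist by diversity, then cannot be deflected. At the rate $o(t^{-3})$ the pushes tend to zero but their sum may be infinite, and we show that they can be aimed.

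\subsection{Proof of Theorem \ref{thm:lower}}

\paragraph*{Step 1: Speed of the signals.}
Put $R(t)=(2+t)^{-1}\log^{-5/2}(2+t)$. Call a function $m\geq0$ \emph{admissible} if $\int_t^\infty m\leq KR(t)$ for all $t$. Since $R$ is integrable, admissible functions satisfy $\int_0^\infty(1+t)m(t)\,dt<\infty$.

Let $e(t)=\|\dot W(t)\|$. By \eqref{eq:energy} and Cauchy--Schwarz, $\int_T^{2T}e\leq KT^{-1}\log^{-3}T$ for $T\geq2$. Hence
\begin{equation}\label{eq:adm}
e(t)\sqrt{\log(2+t)}\quad\text{is admissible.}
\end{equation}
In particular $W(t)$ has a limit $\bar W$ in $L^2$, and $e$ is bounded. Bars will denote quantities evaluated at $\bar W$.

Say that a signal has speed at most $m$ if its increment over any interval $[s,t]$ has norm at most $\int_s^tm$, uniformly in $x$. Then $H_i$, $\Phi_i$ and $\Delta_L$ have speed at most $Ke$. Steps 2 and 3 prove, by downward induction on $i=L-1,\dots,1$, that
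\begin{equation}\label{eq:claim}
V_i(\cdot\,;\bar W)\equiv0\quad\text{and}\quad\Delta_i\text{ has admissible speed.}
\end{equation}
Fix $i$ and write $V_t=V_i(\cdot\,;W(t))$ and $\bar V=V_i(\cdot\,;\bar W)$. By induction, $\Phi_{i-1}$ and $\Delta_{i+1}$ have speed at most some admissible $m$. Thus $|V_t(\theta)-V_s(\theta)|\leq K(1+|\theta|^2)\int_s^tm$. For a test neuron, set
\[
D(s,t)=\int_s^t\big(\xi_i|\nabla_fV_r|^2+\xi_{i+1}|\nabla_gV_r|^2\big)\,dr .
\]
The chain rule and Cauchy--Schwarz give
\begin{align}
\big|V_t(\theta(t))-V_s(\theta(s))+D(s,t)\big|&\leq K\int_s^tm(r)(1+|\theta(r)|^2)\,dr,\label{eq:E1}\\
|\theta(t)-\theta(s)|^2&\leq K(t-s)D(s,t).\label{eq:E2}
\end{align}

\paragraph*{Step 2: The limiting potential vanishes.}
First, $\nabla_{i+1}\Ls(\bar W)=0$. For $i+1=L$ this holds because $\partial_tw_L=-\nabla_L\Ls(W(t))$ converges and is integrable. For $i+1<L$ it follows from the induction hypothesis, since $\nabla_{i+1}\Ls(\bar W)(\cdot,c)=\nabla_fV_{i+1}(\bar\theta_{i+1}(c);\bar W)$. Therefore
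\begin{equation}\label{eq:mean}
\E\big|V_t(\theta_i(t,C_i))\big|\leq\|w_{i+1}(t)\|\,\|\nabla_{i+1}\Ls(W(t))\|\to0 .
\end{equation}

Suppose that $\bar V\not\equiv0$. As $\bar V$ is continuous and odd in $g$, there are $\epsilon>0$ and a ball $O$ on which $\bar V\leq-2\epsilon$. Put $\delta_T=\int_T^\infty(1+r)m(r)\,dr$, which tends to $0$. If $\theta(T)\in O$, then \eqref{eq:E1} and \eqref{eq:E2} yield
\[
V_t(\theta(t))\leq-2\epsilon-D(T,t)+K\delta_T\big(1+D(T,t)\big),\qquad t\geq T,
\]
with $K$ independent of $T$. For large $T$ the right-hand side is at most $-\epsilon$. By diversity at time $T$, the event $\theta_i(T,C_i)\in O$ has positive probability. This contradicts \eqref{eq:mean}.

\paragraph*{Step 3: All neurons stay bounded.}
We now know that $|V_t(\theta)|\leq KR(t)(1+|\theta|^2)$. For any test neuron let $N_T=1+\sup_{[T,2T]}|\theta|$. Then \eqref{eq:E1} gives $D(T,2T)\leq KR(T)N_T^2$, and \eqref{eq:E2} gives
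\[
N_T\leq1+|\theta(T)|+K(\log T)^{-5/4}N_T .
\]
The factors $(\log T)^{-5/4}$ are summable along $T=2^k$. Using \eqref{eq:apriori} on an initial interval, we conclude that $\sup_t|\theta(t)|\leq K(1+|\theta(0)|)$, with one constant for all test neurons.

Let $\varrho(c)=1+|\theta_i(0,c)|$, which is sub-Gaussian by Jensen's inequality. The last bound shows that $|\partial_tH_i(x,c)|\leq K\varrho(c)$ and
\[
|\partial_t\Delta_i(x,c)|\leq K\big(\varrho(c)|\partial_tH_i(x,c)|+|\partial_tg_i(c)|+\varrho(c)m(t)\big).
\]
Take the norm in $L^2(P_i)$, and split the first term according to whether $\varrho\leq M\sqrt{\log(2+t)}$. For a large constant $M$, this bounds the speed of $\Delta_i$ by
\[
K\big(e(t)\sqrt{\log(2+t)}+(2+t)^{-3}+m(t)\big).
\]
This function is admissible by \eqref{eq:adm}, and \eqref{eq:claim} is proved.

\paragraph*{Step 4: Universal approximation at infinite time.}
We show by upward induction on $i<L$ that the functions $\varphi_i(\ip{f}{\bar\Phi_{i-1}(\cdot)})$, $f\in E_{i-1}$, have dense span in $L^2(\mathcal P_X)$. For $i=1$ this is assumed. Whenever it holds for $i$, the identity $V_i(\cdot\,;\bar W)\equiv0$ forces $\bar\Delta_{i+1}(X)=0$ almost surely.

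Suppose that it holds for some $i<L-1$. Then $|\Delta_{i+1}(X;W(t))|\leq KR(t)$, so test neurons of layer $i$ satisfy $|\dot g|\leq KR$ and $|\dot f|\leq KR|g|$. After time $T$ they move by at most $K(1+|\theta(T)|)\int_T^\infty R$. Diversity at a large time $T$ now implies that $\bar\theta_i(C_i)$ has full support.

Let $h\in L^2(\mathcal P_X)$ be orthogonal to $\ip{f}{\bar\Phi_i(\cdot)}$ for all $f\in E_i$. The continuous function $f\mapsto\E[h(X)\varphi_i(\ip{f}{\bar\Phi_{i-1}(X)})]$ vanishes at $\bar f_i(C_i)$ almost surely, hence everywhere, and so $h=0$. Thus the functions $\ip{f}{\bar\Phi_i(\cdot)}$ form a dense subspace. Since $\varphi_{i+1}$ is Lipschitz, the third part of Assumption \ref{as} gives the statement for $i+1$.

\paragraph*{Step 5: Concluding.}
The case $i=L-1$ gives $\bar\Delta_L(X)=0$, which is \eqref{eq:opt} because $\varphi_L'$ has no zero. Also $\Ls(W(t))\to\Ls(\bar W)$. In Case 1, \eqref{eq:opt} says that $\hat y(X;\bar W)$ minimizes the conditional risk given $X$. In Case 2 it gives $\Ls(\bar W)=0$. \qed

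\subsection{Proof of Theorem \ref{thm:example}}

The trajectory will be a limit of trajectories of finite networks, each converging exponentially to a critical point. Each one contains, in addition to its predecessor's neurons, a neuron whose initial state lies in a prescribed ball. Steps 1 and 2 show that a neuron can be added if, as a test neuron, it ends in a harmless position. Steps 3 to 5 arrange for this to happen.

\paragraph*{Step 1: Two perturbation lemmas.}
For $\rho>0$, let $C_\rho$ be the space of continuous paths $z$ on $[0,\infty)$, with values in a Euclidean space and finite norm $\sup_te^{\rho t}|z(t)|$. Let $C^1_\rho$ consist of the paths with $z,\dot z\in C_\rho$.

If a continuous matrix $A(t)$ converges to $A_\infty$, then $z\mapsto\dot z-A(t)z$ has a bounded right inverse $C_\rho\to C_\rho^1$ for every small $\rho$. Indeed, no eigenvalue of $A_\infty$ has real part $-\rho$. For $A(t)=A_\infty$ use variation of constants, from $0$ on the spectrum to the left of $-\rho$ and from $\infty$ on the rest. A Neumann series then handles $A(t)$ on a half-line $[T,\infty)$, and the solution extends to $[0,T]$.

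We combine this with a standard consequence of the contraction principle. Suppose that maps $\mathcal N_n$ between Banach spaces satisfy $\mathcal N_n(z_n)\to0$, that the $D\mathcal N_n(z_n)$ have uniformly bounded right inverses, and that the $D\mathcal N_n$ are uniformly Lipschitz on the unit balls around $z_n$. Then, for large $n$, $\mathcal N_n$ has a zero at distance $o(1)$ from $z_n$.

\begin{lem}[Superposition]\label{lem:super}
Let $F(x,\mu)$ be a smooth finite-dimensional vector field with parameter $\mu$. Let $x$ solve $\dot x=F(x,0)$ and converge exponentially to $\bar x$. Let $\mu_n\to0$, and let $y_n$ solve $\dot y=F(y,\mu_n)$ with $\sup_t|y_n(t)-\bar x|\to0$. Then, for some $\rho>0$ and all large $n$, the latter equation has a solution $y_n+(x-\bar x)+r_n$ with $r_n\to0$ in $C_\rho^1$.
\end{lem}

\begin{proof}
Take $\mathcal N_n(z)=\dot z-\int_0^1D_xF(y_n+sz,\mu_n)z\,ds$. At $z=x-\bar x$ we have $\mathcal N_n\to0$ in $C_\rho$, and $D\mathcal N_n\to\frac{d}{dt}-D_xF(x(t),0)$ in operator norm.
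\end{proof}

\begin{lem}[Slow solutions]\label{lem:slow}
Let $\bar W$ be a critical point of a smooth function $\Ls$ on a Euclidean space. Let $A$ be the Hessian at $\bar W$, let $\Pi$ be the orthogonal projection onto $\ker A$, and let $Q$ be the gradient of the cubic Taylor term. Suppose that $x(\tau)\in\ker A$ solves the reduced equation
\begin{equation}\label{eq:reduced}
\dot x=-\Pi Q(x)
\end{equation}
and converges exponentially to $\bar x$, and that $\bar W+\eta\bar x$ is critical for all $\eta$. Then, for small $\eta>0$, the gradient flow of $\Ls$ has a solution $\bar W+\eta(x+r_\eta)(\eta t)$, where $r_\eta\to0$ in $C^1_\rho$ for some $\rho>0$.
\end{lem}

\begin{proof}
The map $Q_\eta(u)=\eta^{-2}(\nabla\Ls(\bar W+\eta u)-\eta Au)$ is smooth in $(\eta,u)$, with $Q_0=Q$ and $Q_\eta(\bar x)=0$. We seek a zero of
\[
\mathcal N_\eta(u)=\dot u+\eta^{-1}Au+Q_\eta(u),\qquad u\in\bar x+C^1_\rho .
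\]
Let $A^+$ be the pseudo-inverse and $u_\eta=x-\eta A^+Q(x)$. Then
\[
\mathcal N_\eta(u_\eta)=Q_\eta(u_\eta)-Q(x)-\eta A^+\tfrac{d}{d\tau}Q(x)=O(\eta)\quad\text{in }C_\rho .
\]
Up to $O(\eta)$, the derivative at $u_\eta$ is $\mathcal Dr=\dot r+\eta^{-1}Ar+DQ(x)r$. Given $h\in C_\rho$, solve successively
\[
\dot r_1+\Pi DQ(x)r_1=\Pi h,\qquad \dot r_2+\eta^{-1}Ar_2=(I-\Pi)(h-DQ(x)r_1),
\]
with $r_1$ in $\ker A$ and $r_2$ in its orthogonal complement. We can take $r_1$ of size $K|h|$ in $C^1_\rho$. Variation of constants gives $r_2$ of size $K\eta|h|$ in $C_\rho$, and hence of size $K|h|$ in $C^1_\rho$. Since $\mathcal D(r_1+r_2)=h+DQ(x)r_2$, a Neumann series yields right inverses bounded uniformly in $\eta$.
\end{proof}

We shall also use Gr\"onwall's lemma in the following form. Consider a bounded solution on $[0,\infty)$ of a system whose Lipschitz constant, on a large ball, is integrable in time. This solution changes uniformly little if its initial point changes little and the field changes by a term whose supremum over the ball has small time integral. The constant depends only on the integral of the Lipschitz constant.

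\paragraph*{Step 2: Stalling trajectories.}
The six functions $u\mapsto\varphi(\ip{u}{x})$ attached to the points \eqref{eq:data} are linearly independent, because their derivatives along a generic ray decay at distinct exponential rates. This gives the universal approximation hypothesis. It also gives $\min\Ls=0$, since linearly independent features can be passed from each layer to the next.

Take $\Omega_i=[0,1]$ with Lebesgue measure for $i<L$. Write $w_1=(p,v)$, and consider the linear space
\[
\M=\{W:\ v=0,\ w_L=0\}.
\]
On $\M$, the features $\Phi_i(x)$ with $i\geq1$ depend only on the first coordinate $s$ of $x=(s,y)$. Moreover $\hat y=0$, $\Delta_L=-y$, and $\Delta_i=0$ for $i<L$. Since $\E[Y\mid S]=0$, every point of $\M$ is critical, has risk $\frac12$, and has $V_i\equiv0$ for all $i$.

Partition each $\Omega_i$ into finitely many \emph{cells}. The networks that are constant on cells and on products of cells form a finite-dimensional space, on which \eqref{eq:MF} is a smooth gradient flow. A \emph{stalling trajectory} is a solution in such a space that converges exponentially to some $\bar W\in\M$ for which
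\begin{equation}\label{eq:regular}
\bar\Phi_i(1),\ \bar\Phi_i(2),\ \bar\Phi_i(4)\ \text{ are linearly independent for }1\leq i\leq L-2 .
\end{equation}
Condition \eqref{eq:regular} is open in $\M$. Constant stalling trajectories exist: take three cells per layer, choose $p_1,p_2,p_3$ so that the matrix $(\varphi(p_ks))_{k,s}$ is invertible, and then choose each $w_i$, $1<i<L$, so that the three functions $H_i(s,\cdot)$ are the indicators of the three cells. We measure paths by
\[
\pn{W}=\sum_{i\leq L}\Big\|\sup_t|w_i(t)|\Big\|_\psi+\sup_t\Big((1+t)^3\int_t^\infty\|\dot W\|^2\Big)^{1/2}.
\]

Along a stalling trajectory, the field in \eqref{eq:test} is at most $Ke^{-\rho t}(1+|\theta|)^2$, and its Lipschitz constant on each ball decays exponentially. By \eqref{eq:apriori}, every test neuron converges exponentially. This defines the \emph{terminal map}
\[
\Theta_i^W:\ \theta(0)\mapsto\theta(\infty).
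\]
It is a homeomorphism of $\X_i$. Indeed, the flow up to time $T$ is one, and on any given ball the flow from $T$ to $\infty$ differs from the identity by a small map with small Lipschitz constant, once $T$ is large. The same argument applies in each invariant subspace of states that are constant on the cells of finer partitions. So $\Theta_i^W$ and its inverse preserve \emph{simple} states, meaning those whose components take finitely many values.

\begin{lem}[Insertion]\label{lem:insert}
Let $W$ be a stalling trajectory. Cut finitely many new cells, each of measure $\mu$, out of the old ones. Define $\bar W^\mu\in\M$ by keeping the values of $\bar W$ on what remains of the old cells, and prescribing values independent of $\mu$ for all weights that involve a new cell. For small $\mu$ there is a stalling trajectory $W^\mu$ with limit $\bar W^\mu$ such that, as $\mu\to0$,
\[
\pn{W^\mu-W}\to0\qquad\text{and}\qquad\Theta_i^{W^\mu}\to\Theta_i^W\ \text{pointwise.}
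\]
If there is a single new cell, in layer $i$, with prescribed state $\Theta_i^W(\theta)$, then its initial state tends to $\theta$.
\end{lem}

\begin{proof}
Use the values on cells as coordinates. The vector field is then smooth in $\mu$, including at $\mu=0$, and the prescribed point is an equilibrium for every $\mu$. At $\mu=0$ the system is triangular. The old weights follow $W$. The weights joining a new cell to old cells, or to the input or output, follow \eqref{eq:test}, and we start them at the preimage of their prescribed values under the terminal map. The velocity of a weight between two new cells is determined by the preceding variables and decays exponentially, so its limit can also be prescribed.

Apply Lemma \ref{lem:super} to this solution, with $y_n$ constant. On old cells $W^\mu-W$ is $o(1)$ in $C^1_\rho$. The rest is a set of measure $O(\mu)$, on which $W^\mu-W$ is bounded and has derivative $O(e^{-\rho t})$. Hence $\pn{W^\mu-W}\to0$. The signals of $W^\mu$ tend to those of $W$ in $L^2$, and approach their own limits at an exponential rate that is uniform in $\mu$. Gr\"onwall's lemma gives convergence of the terminal maps.
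\end{proof}

The requirement $\bar W^\mu\in\M$ restricts only the first and last hidden layers. There, the terminal state of a new neuron must lie in the hyperplane
\[
Z_1=\{((p,v),g):v=0\}\qquad\text{or}\qquad Z_{L-1}=\{(f,g):g=0\}.
\]
The next statement is the core of the construction. Steps 3 to 5 prove it.

\begin{prop}\label{prop:steer}
Let $W$ be a stalling trajectory, $i\in\{1,L-1\}$, $O\subset\X_i$ an open ball, and $\epsilon>0$. There are a stalling trajectory $W'$ and a simple state $\theta\in O$ such that $\pn{W'-W}<\epsilon$ and $\Theta_i^{W'}(\theta)\in Z_i$.
\end{prop}

\paragraph*{Step 3: Senders and receivers.}
Put $j=2$ if $i=1$, and $j=L-1$ if $i=L-1$. By \eqref{eq:regular} there is $f_*\in E_{j-1}$, constant on cells, with $\ip{f_*}{\bar\Phi_{j-1}(s)}=s$ for $s=1,2,4$. Call the present cells the \emph{core}. Using Lemma \ref{lem:insert}, we shall insert two kinds of gadgets, always cutting their cells out of the core and setting $f_*=0$ on them. We specify their terminal weights. All weights not mentioned are zero.
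\begin{itemize}
\item A \emph{sender} with parameter $p$ is a chain with one cell in each of the layers $1,\dots,j-1$. Its first cell has $w_1=(p,0)$, and consecutive cells are joined by weight $1$.
\item A \emph{receiver} with parameter $q>0$ consists of two identical chains, marked $+$ and $-$, each with one cell in each of the layers $j,\dots,L-1$. Both first cells have incoming weight $qf_*$, and consecutive cells of a chain are joined by weight $1$.
\end{itemize}
Let $\bar W$ now be a limit that contains senders, indexed by $n$, and receivers, indexed by $r$. A chain with cells of measure $\mu$ maps the pre-activation $z$ of its first cell to the activation $\Psi(z)=\varphi(\mu\varphi(\cdots\mu\varphi(z)\cdots))$ of its last cell. Note that $\Psi$ is odd and $0<\Psi'\leq\varphi'$. With $z_s=\ip{f_*}{\bar\Phi_{j-1}(s)}$, define the \emph{gains} and their products
\[
k_n(s)=\Psi_n'(p_ns),\qquad h_r(s)=\Psi_r'(q_rz_s),\qquad \sigma_{nr}=\E[k_n(S)h_r(S)]>0 .
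\]
Let $\chi_n\in E_{j-1}$ be the $L^2$-normalized indicator of the last cell of sender $n$. Let $\tilde\chi_r\in E_j$ be the normalized difference of the indicators of the two first cells of receiver $r$. We use three families of orthonormal directions in weight space:
\begin{itemize}
\item $\e_n$ adds to $v$ the normalized indicator of the first cell of sender $n$;
\item $\tilde\e_r$ adds to $w_L$ the normalized difference of the indicators of the two last cells of receiver $r$;
\item $\e_{nr}$ adds $\chi_n\otimes\tilde\chi_r$ to $w_j$.
\end{itemize}

\begin{lem}\label{lem:gadget}
Suppose that the gains $h_r$ span $\R^3$. Then the vectors $x=\sum\nu_n\e_n+\sum\alpha_r\tilde\e_r+\sum\omega_{nr}\e_{nr}$ form a subspace of $\ker A$ that is invariant under \eqref{eq:reduced}, and on it \eqref{eq:reduced} reads
\begin{equation}\label{eq:cubic}
\dot\nu_n=\sum_r\sigma_{nr}\omega_{nr}\alpha_r,\qquad \dot\alpha_r=\sum_n\sigma_{nr}\omega_{nr}\nu_n,\qquad \dot\omega_{nr}=\sigma_{nr}\nu_n\alpha_r .
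\end{equation}
Moreover, $-D_WV_i(\cdot\,;\bar W)[x]$ equals $\sum_r\alpha_rU_r$ if $i=1$, and $\sum_n\nu_nU_n$ if $i=L-1$, where
\begin{equation}\label{eq:U}
\begin{aligned}
U_r(f,g)&=\ip{g}{\tilde\chi_r}\,\E\big[Yh_r(S)\varphi(\ip{f}{X})\big],\\
U_n(f,g)&=g\,\ip{f}{\chi_n}\,\E\big[k_n(S)\varphi'(\ip{f}{\bar\Phi_{L-2}(S)})\big].
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Write a perturbation of $\bar W$ as $(v,a,m)$, where $a$ perturbs $w_L$ and $m\in\M$. Near $\bar W$ we have $\Ls=\frac12-J+\frac12\E[\hat y^2]$ with $J=\E[Y\hat y]$. The output is linear in $a$ and invariant under $(v,y)\mapsto(-v,-y)$. So $J$ is linear in $a$ and odd in $v$. Its quadratic and cubic Taylor terms are therefore a bilinear form $J_2(v,a)$ and a trilinear form $J_3(v,a,m)$.

Let $\hat y_1(a)=\ip{a}{\bar\Phi_{L-1}(S)}$ be the linear term of $\hat y$. The quadratic term of $\Ls$ is $\frac12\E[\hat y_1^2]-J_2$. On $\ker A$, its $v$-derivative gives $J_2(\cdot,a)=0$, and its $a$-derivative then gives $\E[\hat y_1^2]=J_2(v,a)=0$. Hence
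\[
\ker A=\{(v,a,m):\ J_2(v,\cdot)=0,\ J_2(\cdot,a)=0,\ \hat y_1(a)=0\}.
\]
This contains $\e_n$, because a sender is not connected to layer $j$. It contains $\tilde\e_r$, because the two chains of a receiver compute the same function for every $v$. It contains $\e_{nr}\in\M$. The cubic term of $\E[\hat y^2]$ has a factor $\hat y_1$, so it vanishes on $\ker A$. Thus \eqref{eq:reduced} is gradient ascent for $J_3$ restricted to $\ker A$. We compute the three partial derivatives at $x=(\nu,\alpha,\omega)$. Write $\delta_v$ for the derivative at $\bar W$ in the direction $v$. Each $\delta_v\Phi_l$ is $y$ times a function of $s$, and
\begin{equation}\label{eq:send}
\ip{\chi_n}{\delta_v\Phi_{j-1}}=y\,k_n(s)\ip{v}{\e_n}.
\end{equation}

\emph{Direction $a$.} In the layers $l\geq j$, the perturbation $(\nu,0,\omega)$ affects only the receivers. If receiver $r$ has cells of measure $\mu_r$, its first cells get the pre-activations $q_rz_s\pm(2\mu_r)^{-1/2}\sum_n\omega_{nr}\ip{\chi_n}{\Phi_{j-1}}$. Differentiating in $\omega$ and $\nu$ gives
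\[
J_3(\nu,a,\omega)=\sum\sigma_{nr}\,\nu_n\ip{a}{\tilde\e_r}\,\omega_{nr}.
\]

\emph{Direction $m$.} At $\bar W+(\nu,\alpha,0)$ we have $\hat y=0$, so $\nabla J=-\nabla\Ls$. The two chains of each receiver cancel, so $\Delta_l=0$ for $l<j$. For $l>j$, the feature $\Phi_{l-1}$ depends only on $s$ and $\Delta_l$ is $y$ times a function of $s$. Hence $\nabla_lJ=0$ for $l\neq j$. Finally
\begin{equation}\label{eq:receive}
\Delta_j=-y\sum_r\alpha_rh_r(s)\tilde\chi_r .
\end{equation}
Together with $\delta_\nu\Phi_{j-1}=y\sum_n\nu_nk_n(s)\chi_n$, this gives
\[
J_3(\nu,\alpha,m)=\sum\sigma_{nr}\,\nu_n\alpha_r\ip{m}{\e_{nr}}.
\]

\emph{Direction $v$, with $J_2(v,\cdot)=0$.} Testing this condition on one last cell of receiver $r$ gives $\E[Yh_r(S)\ip{f_*}{\delta_v\Phi_{j-1}}]=0$. Since the $h_r$ span $\R^3$, we get $\ip{f_*}{\delta_v\Phi_{j-1}}=0$ at every data point. The derivative of $\hat y$ at $\bar W+(v,\alpha,0)$ in the direction $\omega$ is
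\[
\sum\alpha_r\omega_{nr}\,\Psi_r'\big(q_r\ip{f_*}{\Phi_{j-1}}\big)\ip{\chi_n}{\Phi_{j-1}}.
\]
When we apply $\delta_v$, only the last factor contributes. By \eqref{eq:send},
\[
J_3(v,\alpha,\omega)=\sum\sigma_{nr}\ip{v}{\e_n}\,\alpha_r\omega_{nr}.
\]

These three formulas prove \eqref{eq:cubic}. For $i=1$, formula \eqref{eq:U} follows from \eqref{eq:receive}, since $\Delta_2=0$ whenever $w_L=0$. For $i=L-1$, the first variation of $\Delta_L$ is $\hat y_1(\alpha)=0$ and that of $\Phi_{L-2}$ is $\delta_\nu\Phi_{j-1}$, which again gives \eqref{eq:U}.
\end{proof}

We now insert two senders, with $p=\pm1$, and six receivers, all with cells of the same small measure $\mu$. The six functions $q\mapsto\varphi'(qs)\varphi'(qs')$, with $s\leq s'$ in $\{1,2,4\}$, decay at distinct exponential rates. So we can choose $q_1,\dots,q_6$ such that the matrices $(\varphi'(q_rs)\varphi'(q_rs'))_{s,s'}$ span the symmetric $3\times3$ matrices. As $\mu\to0$ we have $z_s\to s$ and $h_r(s)=\mu^{L-1-j}(\varphi'(q_rs)+o(1))$. Fix $\mu$ so small that the trajectory moves by less than $\epsilon/3$, that $z_s>\frac12$, and that
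\begin{equation}\label{eq:span}
h_1h_1^\top,\dots,h_6h_6^\top\ \text{ span the symmetric }3\times3\text{ matrices.}
\end{equation}
In particular the $h_r$ span $\R^3$. We rename the new trajectory $W$. Its \emph{probes} are the six receivers if $i=1$, and the two senders if $i=L-1$.

\paragraph*{Step 4: Steering a test neuron.}
For the moment we treat the amplitudes of the probes as freely chosen controls.

\begin{lem}\label{lem:control}
A dense set of states in $\X_i$ can be joined to $Z_i$, in finite time, by a solution of
\begin{equation}\label{eq:control}
\dot\theta=\sum_{\text{probes }l}u_l(t)\nabla U_l(\theta)
\end{equation}
with a piecewise continuous control $u$.
\end{lem}

\begin{proof}[Proof for $i=1$]
Write $f=(p,v)$ and $\beta_r=\ip{g}{\tilde\chi_r}$. Then $U_r=\beta_rG_{h_r}(f)$, where for $h\in\R^3$
\[
G_h=\E[h(S)T_S],\qquad T_s(p,v)=\frac{\sinh2v}{\cosh2ps+\cosh2v}.
\]
Only the eight coordinates $(p,v,\beta_1,\dots,\beta_6)$ move. We work in an open orthant of $\R^8$, on which none of them vanishes. The functions $G_{h_r}$ do not vanish there either.

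At each such point the linear map $h\mapsto(G_h,\nabla G_h)\in\R^3$ is bijective. Indeed, a relation $\lambda_0T_s+\lambda_1\partial_pT_s+\lambda_2\partial_vT_s=0$ is equivalent to
\[
(\lambda_0+2\lambda_2\coth2v)(\cosh2ps+\cosh2v)-2\lambda_1s\sinh2ps-2\lambda_2\sinh2v=0 .
\]
For $a>0$, the function $a\sinh a$ is strictly convex as a function of $\cosh a$, since its derivative $1+a\coth a$ increases. So $1$, $\cosh2ps$ and $s\sinh2ps$ are linearly independent on three values of $s$, and the relation is trivial.

In the coordinates $\tau_r=\beta_r^2/2$, the field $\nabla U_r$ is a non-vanishing multiple of $\mathsf Y_{h_r}+\partial_{\tau_r}$, where $\mathsf Y_h=\nabla G_h/G_h$. The Lie brackets of these normalized fields are the planar fields $[\mathsf Y_{h_r},\mathsf Y_{h_{r'}}]$. We claim that they span $\R^2$ at every point. We have
\[
G_h^2G_{h'}^2[\mathsf Y_h,\mathsf Y_{h'}]=\big(G_{h'}\nabla^2G_{h'}-\nabla G_{h'}\nabla G_{h'}^\top\big)G_h\nabla G_h-(h\leftrightarrow h').
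\]
The right-hand side is a quadratic form in $h$ and also in $h'$. If a vector $\zeta$ is orthogonal to it for all pairs $(h_r,h_{r'})$, then by \eqref{eq:span} the same holds for all $h,h'\in\R^3$. Choosing $(G_h,\nabla G_h)=(1,\zeta)$ and $(G_{h'},\nabla G_{h'})=(0,\zeta)$ gives $|\zeta|^4=0$, which proves the claim.

The Chow--Rashevskii theorem \cite[Chapter 5]{AS04} states that if smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many forward or backward integral curves of these fields. It applies to our orthant. Now take a boundary point at which only $v$ vanishes. There the $v$-component of $\nabla U_1$ is $\beta_1\E[h_1(S)\varphi'(pS)]\neq0$, so this point of $Z_1$ is reached from inside the orthant.
\end{proof}

\begin{proof}[Proof for $i=L-1$]
The two senders have the same gain $k$ and opposite activations. Let $\chi^0$ and $\chi^1$ be the normalized sum and difference of their vectors $\chi_n$. Writing $\bar\Phi=\bar\Phi_{L-2}$, we have $\ip{\chi^0}{\bar\Phi(s)}=0$ and $\ip{\chi^1}{\bar\Phi(s)}=:\pi(s)>0$. Put $H_s=\ip{f}{\bar\Phi(s)}$ and $\kappa(f)=\E[k(S)\varphi'(H_S)]>0$. After absorbing the factor $\kappa$ into the control, \eqref{eq:control} becomes
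\[
\dot g=\ip{f}{\chi},\qquad \dot f=g\chi+g\ip{f}{\chi}\nabla\log\kappa(f),
\]
where $\chi(t)$ is arbitrary in the plane spanned by $\chi^0$ and $\chi^1$. Start from any state with $g\neq0$ and $\zeta_0:=\ip{f}{\chi^0}\neq0$. We make three moves.

First take $\chi=\operatorname{sign}(g\zeta_0)\chi^0$. The function $\kappa$ does not depend on $\zeta_0$. Hence $g^2-\zeta_0^2$ is constant, while $|g|$ and $|\zeta_0|$ tend to infinity. In the time variable $\tau=g^2/2$, the component $f^\perp=f-\zeta_0\chi^0$ performs gradient ascent on $\log\kappa$, which is bounded above. So $\int|df^\perp/d\tau|^2d\tau<\infty$, and Cauchy--Schwarz gives $|f^\perp|=o(\sqrt\tau)=o(|\zeta_0|)$. We stop when $|\zeta_0|$ is large.

Next keep $\chi$ orthogonal to $f$. This fixes $g$ and rotates the component of $f$ in the plane. Rotate it to $\varrho\chi^1$, where $\varrho\geq|\zeta_0|$. Now $H_s=\varrho\,\pi(s)+o(\varrho)$, so the neuron is saturated on all inputs.

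Finally take $\chi=-\operatorname{sign}(g)\chi^1$. Put $\zeta_1=\ip{f}{\chi^1}$ and
\[
D=-\ip{\nabla\log\kappa}{\chi^1}=2\,\E[k(S)\pi(S)\varphi(H_S)\varphi'(H_S)]/\kappa .
\]
As long as all $H_s\geq1$, we have $D\geq D_0:=2\varphi(1)\min\pi>0$. The equations give
\[
\frac{d|g|}{dt}=-\zeta_1,\qquad \dot\zeta_1=|g|(\zeta_1D-1),\qquad \frac{d\log\kappa}{dt}\leq-|g|D(\zeta_1D-1).
\]
If $\varrho$ is large, then initially $\zeta_1D_0>1$ and $\kappa<\frac13\varphi'(1)\min k$. While all $H_s\geq1$, the coordinate $\zeta_1$ increases and $\kappa$ decreases, and the bound on $\kappa$ prevents any $H_s$ from reaching $1$. There is no blow-up, because $g$ and $\nabla\log\kappa$ are bounded. So $|g|$ decreases at rate at least $\varrho$ until it vanishes.
\end{proof}

The set $\Theta_i^W(O)$ is open, so Lemma \ref{lem:control} applies to one of its points. The flow of the resulting control is a local homeomorphism. Hence there are simple states $\theta^\pm\in O$ such that this flow carries $\Theta_i^W(\theta^+)$ and $\Theta_i^W(\theta^-)$ to strictly opposite sides of $Z_i$. We call this property \emph{separation}. It is stable under small perturbations.

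We may therefore take the control piecewise constant. Its flow is then a composition $\Gamma$ of the time-one maps of fields $\sum_lu_l^k\nabla U_l$, for $k=1,\dots,N$ in this order. By subdividing the pieces, we can make
\[
\delta^2:=\sum_{k\leq N}|u^k|^2
\]
as small as we wish without changing $\Gamma$.

\paragraph*{Step 5: The network generates the control.}
The matrix $\delta^2I-(\ip{u^k}{u^{k'}})_{k,k'}$ is positive semidefinite, so it is a Gram matrix. We can thus append $N$ coordinates to each $u^k$ to obtain pairwise orthogonal vectors $b^k$ of length $\delta$. For $\Lambda\geq2$ put $\lambda_k=\Lambda^{-k}$ and
\[
B_{kl}=\lambda_kb_l^k/\delta,\qquad b(\tau)=\sum_k\lambda_ke^{-\lambda_k\tau}b^k,\qquad \hat b_k(\tau)=-\delta\lambda_ke^{-\lambda_k\tau}.
\]
These solve
\begin{equation}\label{eq:linear}
\frac{db}{d\tau}=B^\top\hat b,\qquad\frac{d\hat b}{d\tau}=Bb,\qquad\frac{dB}{d\tau}=0,
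\end{equation}
and, with an absolute constant $K_0$,
\begin{equation}\label{eq:cost}
\tau^3\int_\tau^\infty\Big(\Big|\frac{db}{d\tau}\Big|^2+\Big|\frac{d\hat b}{d\tau}\Big|^2\Big)=\delta^2\sum_k(\lambda_k\tau)^3e^{-2\lambda_k\tau}\leq K_0\delta^2 .
\end{equation}
We choose the subdivision in Step 4 so that $K_0\delta^2<(\epsilon/3)^2$.

The function $\lambda_ke^{-\lambda_k\tau}$ has integral $1$. As $\Lambda\to\infty$, all but $o(1)$ of this integral comes from $[\Lambda^{k-1/2},\Lambda^{k+1/2}]$, and these intervals follow one another. Use the first coordinates of $b$, those indexed by the probes, as the control in \eqref{eq:control}. By Gr\"onwall's lemma, the time-$\infty$ map tends to $\Gamma$ at the two points $\Theta_i^W(\theta^\pm)$. Fix $\Lambda$ so large that separation holds.

\emph{Realizing \eqref{eq:linear} in the reduced equation.}
Insert $N$ further senders and $N$ further receivers, all with a large parameter $p_*$ and with cells of measure $\mu'$. Call the resulting trajectory $W^*$. We let $p_*\to\infty$, and choose $\mu'=\mu'(p_*)\to0$ so quickly that $\pn{W^*-W}\to0$ and $\Theta_i^{W^*}(\theta^\pm)\to\Theta_i^W(\theta^\pm)$. The new gains are at most $\varphi'(p_*/2)$, which tends to $0$, and \eqref{eq:span} persists.

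Let $b$ list the amplitudes ($\nu$ or $\alpha$) of the probes and of the $N$ new gadgets of the same kind. Let $\hat b$ list those of the $N$ new gadgets of the other kind. Set to zero all variables that involve the remaining gadgets, which is consistent with \eqref{eq:cubic}. With $B_{kl}=\sigma_{kl}\omega_{kl}$, where the indices refer to the corresponding pair of gadgets, \eqref{eq:cubic} becomes
\[
\frac{db}{d\tau}=B^\top\hat b,\qquad\frac{d\hat b}{d\tau}=Bb,\qquad\frac{dB_{kl}}{d\tau}=\sigma_{kl}^2\hat b_kb_l .
\]
Every pair here contains a new gadget, so all $\sigma_{kl}\to0$. Lemma \ref{lem:super}, with the constant solution $(0,0,B)$, provides solutions whose difference from our solution of \eqref{eq:linear} tends to $0$ in $C^1_\rho$. Let $x(\tau)$ be the corresponding solution of \eqref{eq:reduced} at $\bar W^*$. It converges exponentially to some $\bar x\in\M$, and $\dot\omega_{kl}=\sigma_{kl}\hat b_kb_l\to0$ in $C_\rho$.

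Put $F(\theta;W)=-\nabla_\theta V_i(\theta;W)$, and let $\Xi$ be the time-$\infty$ map of
\[
\frac{d\theta}{d\tau}=D_WF(\theta;\bar W^*)[x(\tau)]=\sum_lb_l(\tau)\nabla U_l(\theta).
\]
By \eqref{eq:U}, the potentials of the new gadgets tend to $0$ and those of the probes tend to the potentials of Step 4, in $C^2$ on bounded sets. Thus we can fix $p_*$ so large that $\pn{W^*-W}<\epsilon/3$, that $\Xi(\Theta_i^{W^*}(\theta^\pm))$ are defined and lie on opposite sides of $Z_i$, and, by \eqref{eq:cost}, that
\begin{equation}\label{eq:cost2}
\sup_\tau\ \tau^3\int_\tau^\infty\|\dot x\|^2<(\epsilon/3)^2 .
\end{equation}

\emph{Lifting to the gradient flow.}
Lemma \ref{lem:slow} gives solutions $\tilde W^\eta(t)=\bar W^*+\eta(x+r_\eta)(\eta t)$ of \eqref{eq:MF}. Lemma \ref{lem:super} then gives solutions
\[
W^\eta=\tilde W^\eta+(W^*-\bar W^*)+r'_\eta,\qquad r_\eta'\to0\text{ in }C^1_\rho .
\]
For small $\eta$ these are stalling trajectories, with limit $\bar W^*+\eta\bar x$. With $\tau=\eta t$,
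\[
(1+t)^3\int_t^\infty\|\partial_t\tilde W^\eta\|^2=(\eta+\tau)^3\int_\tau^\infty\|\dot x+\dot r_\eta\|^2 .
\]
This scaling identity is where the exponent $3$ enters. Together with \eqref{eq:cost2}, it gives $\pn{W^\eta-W^*}<\epsilon/3$ for small $\eta$.

It remains to find the terminal map of $W^\eta$. Recall that $F$ vanishes on $\M$, and let $\theta$ range over a ball. The difference
\[
F(\theta;W^\eta(t))-F(\theta;\tilde W^\eta(t))-F(\theta;W^*(t))
\]
is at most $Ke^{-\rho t}$ and tends to $0$ for each $t$, uniformly in $\theta$. Expanding around $\bar W^*+\eta\bar x\in\M$, and using $D_WF(\theta;\bar W^*)[\bar x]=0$, we also get
\[
F(\theta;\tilde W^\eta(t))=\eta D_WF(\theta;\bar W^*)[x(\eta t)]+o(1)\,\eta e^{-\rho\eta t}.
\]
So, up to an error with vanishing time integral, the test field of $W^\eta$ is that of $W^*$ for $t\leq\eta^{-1/2}$, and is $\eta D_WF(\theta;\bar W^*)[x(\eta t)]$ afterwards. Gr\"onwall's lemma gives
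\[
\Theta_i^{W^\eta}(\theta^\pm)\to\Xi\big(\Theta_i^{W^*}(\theta^\pm)\big).
\]
Take $W'=W^\eta$ with $\eta$ small. The continuous map $\Theta_i^{W'}$ sends $\theta^\pm$ to opposite sides of $Z_i$, so it sends some point of the segment $[\theta^-,\theta^+]\subset O$ into $Z_i$. This point is a simple state, and Proposition \ref{prop:steer} is proved.

\paragraph*{Step 6: Concluding.}
Enumerate pairs $(i_k,O_k)$ so that, for each $i<L$, the balls $O_k$ with $i_k=i$ form a base of the separable space $\X_i$. Start from a constant stalling trajectory $W^0$.

Given $W^{k-1}$ and $\epsilon_k>0$, we construct a stalling trajectory $W^k$ with $\pn{W^k-W^{k-1}}\leq\epsilon_k$ that has a cell of layer $i_k$ with initial state in $O_k$. If $i_k\in\{1,L-1\}$, take $W'$ and $\theta$ from Proposition \ref{prop:steer}, applied with $\epsilon_k/2$. Otherwise take $W'=W^{k-1}$ and any simple $\theta\in O_k$. Refine the partitions so that $\theta$ is constant on cells, and use Lemma \ref{lem:insert} to insert one cell with terminal state $\Theta^{W'}_{i_k}(\theta)$.

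Convergence in $L^2$ implies convergence of the states in probability. So the condition $\mathbb P(\theta_{i_k}(0,C_{i_k})\in O_k)>0$ holds on an $L^2$-neighborhood of $W^k(0)$. Choose the $\epsilon_k$ successively so that $\sum_k\epsilon_k\leq1$ and all later initializations stay in a closed ball inside this neighborhood.

The $W^k$ converge in $\pn{\cdot}$ to a path $W$. Its initial value is sub-Gaussian and gives positive probability to every $O_k$, so Assumption \ref{as} holds. Since $\nabla\Ls$ is continuous and bounded on bounded sets, the integral form of \eqref{eq:MF} passes to the limit. Hence $W$ is the MF trajectory with this initial value. Also $|\hat y|\leq\|w_L\|_\psi\leq1$.

The convergence $W^k\to W$ is uniform in $t$, both in $\|\cdot\|_\psi$ and at almost every point. So $W(t)$ converges in both senses to some $\bar W\in\M$, and $\Ls(W(t))\to\frac12$. The velocity $\partial_tw_L$ is uniformly bounded and tends to $-\nabla_L\Ls(\bar W)=0$ in $L^2$, hence in every $L^p$ with $p<\infty$. Finally, $\Es(t)=\int_t^\infty\|\dot W\|^2$ and each $W^k$ converges exponentially. Therefore, for every $k$,
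\[
\limsup_{t\to\infty}\big(t^3\Es(t)\big)^{1/2}\leq\pn{W-W^k}\leq\sum_{l>k}\epsilon_l .
\]
Letting $k\to\infty$ gives $\Es(t)=o(t^{-3})$. \qed

\section{Relation to networks of large width}\label{sec:width}

Sample $n_i$ neurons from $P_i$ in each layer, give them the weights prescribed by $W(0)$, and run stochastic gradient descent with step size $\epsilon$. By the approximation theory of \cite{NP23}, in the form used in \cite[Section 4]{PN20}, the risk after $\lfloor t/\epsilon\rfloor$ steps tends in probability to $\Ls(W(t))$ for each fixed $t$. Here $\epsilon\to0$ first, and then the hidden widths tend to infinity with $\log(\max n_i)/\min n_i\to0$. Theorems \ref{thm:lower} and \ref{thm:example} thus describe the limiting learning curves of wide networks, in the same order of limits as \cite[Corollary 3]{PN20}. They say nothing about $t\to\infty$ at fixed width. Indeed, the trajectories $W^k$ above have finitely many distinct neurons and stall exponentially fast.

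\end{document}
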